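# A Sharp Feasibility Bound for Sampled Recourse-Constrained Stochastic Linear Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how far the solution of a sample average approximation can violate a recourse constraint. The first-stage set is a compact convex subset of $R^n$, the recourse costs are Lipschitz and sub-Gaussian, and ties are broken lexicographically. Fix the scale of the costs, the number of constraints, and the confidence level. If a constraint is estimated from $k$ observations, $r$ of which are also used elsewhere in the program, its violation is at most of order $(\sqrt k+\sqrt{nr}+n)/k$. No constraint qualification or regularization is needed. For $6\le n\le k$, programs with at most two constraints attain this order. Their second stages may be exponentially large, and polynomial-size versions come within a factor $n^{o(1)}$. Thus $O(n/\epsilon+1/\epsilon^2)$ observations per constraint give violation $\epsilon$ when each recourse function has its own sample, while common scenarios can require order $n/\epsilon^2$.

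## 1. INTRODUCTION

A recourse constraint places a budget on the expected cost of a second-stage linear program. Yakowitz [1] studied one such constraint by means of stochastic decomposition (SD) [2] and proposed the following model with several.

$$
(P)\qquad \min\ F(x)=cx+G_0(x)\quad\text{s.t.}\quad x\in X,\quad G_i(x)\le b_i,\quad i=1,\dots,L,
$$

where $G_i(x)=E[Q_i(x,\tilde\omega)]$ and

$$
Q_i(x,\omega)=\min\{q_iy:\ W_iy=\omega^i-T_ix,\ y\ge0\}.
$$

The right-hand sides $\omega=(\omega^0,\dots,\omega^L)$ may be dependent, and $Q_0$ may be absent.

In practice the expectations are replaced by sample averages, and the optimization then favors decisions whose costs have been underestimated. The one nonoptimal run on problem CEP1rc in [1] was attributed to this effect, and detecting feasibility was identified there as the main difficulty in stopping. The basic question is how large the effect can be.

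The standard answer bounds the sampling error uniformly over $X$. Up to a logarithm, it asks for order $n/\epsilon^2$ observations to obtain violation $\epsilon$ ([3], [4]; see [5] for localized bounds and heavier tails). Uniform bounds of smaller order do not hold for convex Lipschitz costs ([6], [7]). Guarantees free of the dimension are available if the procedure is changed, through stochastic approximation [8], regularization ([9], [10]), or a separate validation sample ([11], [12]).

For a sampled objective without sampled constraints, Carmon, Livni, and Yehudayoff [13] showed that $n/\epsilon+1/\epsilon^2$ observations suffice, up to a logarithmic factor. Their result concerns points that nearly minimize the sampled function. It does not directly cover a constraint, whose value at the solution may be far above its minimum over $X$.

In this work the question is answered for the sample average approximation itself. Assume that the costs are Lipschitz and sub-Gaussian and that ties are broken lexicographically. With the scale, $L$, and the confidence level fixed, and for $6\le n\le k$, the worst-case violation has order

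$$
\frac1{\sqrt k}+\frac nk+\frac{\sqrt{nr}}k. \tag{1.1}
$$

Here $k$ is the sample size of the constraint, and $r$ counts those of its observations that also enter the objective or another constraint. With a sample of its own, a constraint is met to the ordinary Monte Carlo accuracy $k^{-1/2}$ whenever $n\le\sqrt k$. With common scenarios, two constraints are enough to produce a violation of order $\sqrt{n/k}$, even when the solution is unique and the program is strictly feasible. The lower bounds use large second stages; with second stages of polynomial size they lose a factor $n^{o(1)}$.

Several ideas are borrowed. The splitting of a convex cost into a linear part and a nonnegative remainder is that of [13]; a chaining argument is used here so that no logarithm appears. Lexicographic tie-breaking and a term $n/k$ are familiar from the scenario approach [14]. Independent data sets were used to improve constraint satisfaction, in a different algorithm, in [11]. The use of error-correcting codes to produce overfitting is due to Feldman [6], and Burla and Livni [15] showed that it can occur at a unique minimizer. The new elements are the reduction of each constraint to an objective on a set independent of its private observations, the resulting law (1.1), and the matching recourse programs.

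The sampling scheme is described in Section 2 and summarized in Section 3. The upper bound is proved in Section 4. Section 5 derives a stopping test for cutting plane methods, and Section 6 gives the lower bounds.

## 2. DESCRIPTION OF THE METHOD

The following assumptions are made throughout. Norms without a subscript are Euclidean.

**A1.** $X\subset R^n$ is nonempty, compact, and convex, with diameter at most $D>0$.

**A2.** For $i=0,\dots,L$, the function $Q_i(\cdot,\omega)$ is finite, convex, and Lipschitz on $R^n$ with constant $M_i/D$. For each $x$, $Q_i(x,\tilde\omega)$ is integrable.

**A3.** For $i=1,\dots,L$, all $x\in X$, and all real $\lambda$,
$$E\exp\{\lambda(Q_i(x,\tilde\omega)-G_i(x))\}\le\exp(\lambda^2\sigma_i^2/2).$$

Suppose the dual set $\Pi_i=\{\pi:\pi W_i\le q_i\}$ is nonempty and compact, as in [1]. Then the Lipschitz condition holds with $M_i=D\max_{\pi\in\Pi_i}\|\pi T_i\|$, and bounded right-hand sides give integrability and A3. Let $v(b)$ denote the optimal value of (P) with budget vector $b$, with $v(b)=+\infty$ if (P) is infeasible.

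Let $\omega_1,\omega_2,\dots$ be independent observations of $\tilde\omega$. Before they are drawn, each function is assigned a finite nonempty index set $S_i$. Define

$$
k_i=|S_i|,\qquad r_i=\Big|S_i\cap\bigcup_{j\ne i}S_j\Big|,\qquad \hat G_i(x)=\frac1{k_i}\sum_{t\in S_i}Q_i(x,\omega_t).
$$

The $r_i$ observations in the intersection are called *shared*, and the other observations in $S_i$ are *private* to function $i$. If $Q_0$ is absent, it is assigned no observations, and its error below is zero. The sampled program is

$$
(\hat P)\qquad \min\ \hat F(x)=cx+\hat G_0(x)\quad\text{s.t.}\quad x\in X,\quad \hat G_i(x)\le b_i,\quad i=1,\dots,L.
$$

Write $x\preceq y$ if the vector $(\hat F(x),x_1,\dots,x_n)$ is lexicographically at most $(\hat F(y),y_1,\dots,y_n)$. This is a total order, and every nonempty compact set has a least element. Let $\hat x$ be the least feasible point of $(\hat P)$. When $(\hat P)$ has a unique optimal solution, that solution is $\hat x$.

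For each $y$, the set $\{x:x\preceq y\}$ is convex. Indeed, a proper convex combination of two of its points has objective value at most $\hat F(y)$. Equality forces both points to have value $\hat F(y)$. Their differences from $y$ are then lexicographically nonpositive, and so is the difference of the combination.

Given $\delta\in(0,1)$, put $\Lambda=\ln(8(L+1)/\delta)$, $\sigma_0=0$, and

$$
\rho_i=\sigma_i\sqrt{\frac{2\Lambda}{k_i}},\qquad
\epsilon_i=4\rho_i+CM_i\,\frac{\sqrt{k_i\Lambda}+\sqrt{nr_i}+n+\Lambda}{k_i}. \tag{2.1}
$$

One may take $C=4000$; no attempt has been made to reduce this constant. In budget vectors, $\rho$ and $\epsilon$ denote the components $1,\dots,L$.

## 3. THE SEPARATE SAMPLE ALGORITHM

**Algorithm.** Sample Average Approximation with Separate Samples

**Step 0.** (Initialize) Choose $\delta$ and the sample sizes $k_i$. Compute $\epsilon_i$ from (2.1) with $r_i=0$.

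**Step 1.** (Generate observations) Draw $k_i$ observations for function $i$, independently of those drawn for the other functions.

**Step 2.** (Solve the sampled program) Solve $(\hat P)$ with budgets $b_i-\epsilon_i$. If it is infeasible, stop without a decision.

**Step 3.** (Break ties) Return the lexicographically least optimal solution.

For polyhedral $X$, Step 2 is a linear program with $\sum_i k_i$ second-stage blocks, and Step 3 takes at most $n$ further linear programs. The number of blocks is the same whether or not observations are shared. If only a fixed record of data is available, separate samples require dividing it among the functions. The analysis covers arbitrary overlaps, so the two choices can be compared.

## 4. CONVERGENCE ANALYSIS

Four standard facts will be used. The first three are in [16], and the last is in [4, Chapter 7].

1. A sum of $m$ independent centered variables satisfying the bound in A3 with parameter $\sigma$ exceeds $\sigma\sqrt{2mu}$ with probability at most $e^{-u}$. The same holds for its negative.
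2. (Bernstein) Let $Z_1,\dots,Z_m$ be independent copies of $Z$, with $|Z|\le h$ and $EZ^2\le a$. Then $\sum_t(EZ-Z_t)>\sqrt{2mau}+hu$ with probability at most $e^{-u}$.
3. (Bounded differences) Suppose a function of $m$ independent variables changes by at most $h$ when one variable is changed. It exceeds its mean by more than $h\sqrt{mu/2}$ with probability at most $e^{-u}$. The same holds for its negative.
4. Under A2, every subgradient of $G_i$ at $x_0$ is the expectation of a measurable selection from $\partial Q_i(x_0,\tilde\omega)$.

In the two lemmas the index $i$ is omitted, $\omega_1,\dots,\omega_m$ are independent observations, and $\Lambda\ge1$ is arbitrary. Given $x_0\in X$ and a measurable selection $g(\omega)\in\partial Q(x_0,\omega)$, let $\bar g=E[g(\tilde\omega)]$ and

$$
R(x,\omega)=Q(x,\omega)-Q(x_0,\omega)-g(\omega)(x-x_0),\qquad R(x)=E[R(x,\tilde\omega)].
$$

The remainder $R(\cdot,\omega)$ is nonnegative, vanishes at $x_0$, and is Lipschitz with constant $2M/D$.

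**Lemma 4.1.** *With probability at least $1-2e^{-\Lambda}$, the following hold for all $x\in X$:*

$$
\Big|\sum_{t=1}^m(g(\omega_t)-\bar g)(x-x_0)\Big|\le3M\sqrt{m\Lambda}, \tag{4.1}
$$

$$
\sum_{t=1}^m\big(R(x)-R(x,\omega_t)\big)\le60\sqrt{mMR(x)(n+\Lambda)}+72M(n+\Lambda). \tag{4.2}
$$

**Proof.** The norm of $\sum_t(g(\omega_t)-\bar g)$ has mean at most $(M/D)\sqrt m$, by its second moment. It changes by at most $2M/D$ when one observation is changed. Fact 3 gives (4.1) except with probability $e^{-\Lambda}$.

For $j\ge1$, a volume comparison shows that $X$ is covered by at most $(1+2^{j+2})^n\le9^{jn}$ closed balls of radius $2^{-j-1}D$ centered in $X$. From the intersection of each ball with $X$, choose a point that minimizes $R(\cdot)$. Let $A_j$ be the set of chosen points, and let $A_0=\{x_0\}$. For every $x\in X$ and $j\ge0$ there is then an $a_j\in A_j$ with

$$
\|a_j-x\|\le2^{-j}D,\qquad R(a_j)\le R(x). \tag{4.3}
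$$

Consider a pair $(a,a')\in A_j\times A_{j-1}$ with $\|a-a'\|\le3\cdot2^{-j}D$. The variable $Z=R(a,\tilde\omega)-R(a',\tilde\omega)$ satisfies $|Z|\le h_j=6M2^{-j}$. Since both remainders are nonnegative,

$$
EZ^2\le h_j\big(R(a)+R(a')\big).
$$

Apply Fact 2 to every such pair with $u_j=6j(n+\Lambda)$. There are at most $81^{jn}\le e^{5jn}$ pairs at level $j$. The total probability of failure is therefore at most $\sum_{j\ge1}e^{-6j\Lambda}\le e^{-\Lambda}$.

Suppose there is no failure, and fix $x$. By continuity, the left side of (4.2) is the sum of the deviations for the pairs $(a_j,a_{j-1})$, $j\ge1$. By (4.3), this sum is at most

$$
\sum_{j\ge1}\Big(\sqrt{4mh_jR(x)u_j}+h_ju_j\Big)
=12\sqrt{mMR(x)(n+\Lambda)}\sum_{j\ge1}\sqrt{j2^{-j}}+36M(n+\Lambda)\sum_{j\ge1}j2^{-j}.
$$

The first series on the right is less than 5 and the second equals 2. ∎

Since $R(x)\le2M$, the event of Lemma 4.1 implies that for all $x\in X$,

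$$
\sum_{t=1}^m\big(G(x)-Q(x,\omega_t)\big)-\sum_{t=1}^m\big(G(x_0)-Q(x_0,\omega_t)\big)
\le88M\sqrt{m(n+\Lambda)}+72M(n+\Lambda). \tag{4.4}
$$

This uniform estimate will be used for the shared observations. The private observations are handled by the next lemma, a form of the result of [13] in which the term $\sqrt{mn}$ is absent.

**Lemma 4.2.** *Let $\psi$ be a fixed finite convex function on $R^n$, and let $K\subseteq X$ be a fixed compact convex set. Put*

$$
\Phi=\psi+mG,\qquad \hat\Phi=\psi+\sum_{t=1}^mQ(\cdot,\omega_t),
$$

*and let $x_0$ minimize $\Phi$ over $K$. With probability at least $1-2e^{-\Lambda}$, for all $x\in K$,*

$$
\Phi(x)-\Phi(x_0)\le2\big(\hat\Phi(x)-\hat\Phi(x_0)\big)+6M\sqrt{m\Lambda}+3744M(n+\Lambda). \tag{4.5}
$$

**Proof.** By optimality there are $p\in\partial\psi(x_0)$ and $\bar g\in\partial G(x_0)$ such that $(p+m\bar g)(x-x_0)\ge0$ on $K$. Consequently

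$$
A(x)=\psi(x)-\psi(x_0)+m\bar g(x-x_0)\ge0,\qquad x\in K.
$$

By Fact 4, choose a selection $g$ with mean $\bar g$. Then

$$
\begin{aligned}
\Phi(x)-\Phi(x_0)&=A(x)+mR(x),\\
\hat\Phi(x)-\hat\Phi(x_0)&=A(x)+\sum_tR(x,\omega_t)+\sum_t(g(\omega_t)-\bar g)(x-x_0).
\end{aligned}
$$

The first term on the right of (4.2) is at most $mR(x)/2+1800M(n+\Lambda)$. Thus, on the event of Lemma 4.1,

$$
mR(x)\le2\sum_tR(x,\omega_t)+3744M(n+\Lambda).
$$

Substitute this in the first identity, and use $A(x)\le2A(x)$, the second identity, and (4.1). ∎

Lemma 4.2 is useful only near the minimum of $\Phi$ on $K$. To apply it to a constraint, we take for $K$ the decisions that are preferred to the best decision having a small margin in that constraint. On this set the budget is nearly the minimum of the constraint function.

**Theorem 4.1.** *Assume A1–A3, and let the index sets be fixed in advance. With probability at least $1-\delta$, both of the following hold.*

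*(a) If $(\hat P)$ is feasible, then $G_i(\hat x)\le b_i+\epsilon_i$ for $i=1,\dots,L$.*

*(b) If $v(b-\rho)<\infty$, then $(\hat P)$ is feasible and $F(\hat x)\le v(b-\rho)+\epsilon_0$.*

**Proof.** Fix $i\ge1$ and omit this index. Condition on all observations except those private to constraint $i$. This fixes $\hat F$, the order $\preceq$, and the compact convex set

$$
Y=\{x\in X:\ \hat G_j(x)\le b_j\ \text{ for all } j\ge1,\ j\ne i\}.
$$

We may assume that $Y$ is nonempty. The conditional expectation of $\hat G$ is the convex function

$$
H(x)=\frac1k\sum_{t\ \rm shared}Q(x,\omega_t)+\frac{k-r}kG(x).
$$

Let $Z=\{x\in Y:H(x)\le b-\rho\}$. A set $K$ and a point $x_0$ are now chosen without reference to the private observations.

If $Z$ is empty, let $K=Y$ and let $x_0$ minimize $H$ over $Y$. Then $H(x_0)>b-\rho$.

If $Z$ is nonempty, let $x_0$ be its least element. Let $K$ be the closure of the convex set

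$$
K^\circ=\{x\in Y:x\preceq x_0\}.
$$

Every point of $K^\circ$ other than $x_0$ lies outside $Z$, so $H>b-\rho\ge H(x_0)$ at every such point. By continuity, $x_0$ minimizes $H$ over $K$. If $K^\circ\ne\{x_0\}$, approaching $x_0$ along a segment in $K^\circ$ shows that $H(x_0)=b-\rho$.

Apply Fact 1 at $x_0$ to the private observations. Also apply Lemma 4.2 with $\psi=\sum_{t\ \rm shared}Q(\cdot,\omega_t)$ and $m=k-r$. Except with conditional probability $4e^{-\Lambda}$,

$$
|\hat G(x_0)-H(x_0)|\le\rho, \tag{4.6}
$$

$$
H(x)-H(x_0)\le2\big(\hat G(x)-\hat G(x_0)\big)+e\qquad(x\in K), \tag{4.7}
$$

where $e=M\big(6\sqrt{k\Lambda}+3744(n+\Lambda)\big)/k$.

Suppose these inequalities hold and $(\hat P)$ is feasible. Then $\hat x\in K$. This is immediate if $Z$ is empty. Otherwise (4.6) makes $x_0$ feasible for $(\hat P)$, so $\hat x\preceq x_0$.

If $Z$ is nonempty and $K^\circ=\{x_0\}$, then $\hat x=x_0$ and $H(\hat x)\le b$. In every other case $H(x_0)\ge b-\rho$. Using $\hat G(\hat x)\le b$, (4.6), and (4.7),

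$$
H(\hat x)\le2b-H(x_0)+2\rho+e\le b+3\rho+e. \tag{4.8}
$$

Thus the bound $H(\hat x)\le b+3\rho+e$ holds in all cases, and the conditioning can be removed.

It remains to compare $H$ with $G$. We have

$$
G(x)-H(x)=\frac1k\sum_{t\ \rm shared}\big(G(x)-Q(x,\omega_t)\big).
$$

Apply Fact 1 and (4.4) to the shared observations, with any fixed point of $X$ as reference. Except with probability $3e^{-\Lambda}$,

$$
\sup_{x\in X}\big(G(x)-H(x)\big)\le\rho+\frac Mk\Big(88\sqrt{r(n+\Lambda)}+72(n+\Lambda)\Big).
$$

Adding this to (4.8) gives $G(\hat x)\le b+\epsilon_i$. Part (a) therefore fails with probability at most $7Le^{-\Lambda}$.

For (b), let $x^*$ attain $v(b-\rho)$. By Fact 1, $x^*$ is feasible for $(\hat P)$ except with probability $Le^{-\Lambda}$. If $Q_0$ is absent, this proves (b).

Otherwise, condition on all observations except those private to $Q_0$. This fixes the feasible set $K$ of $(\hat P)$, which we may assume nonempty. Define $H_0$ and $e_0$ as above, and let $x_0$ minimize $cx+H_0(x)$ over $K$. Apply Lemma 4.2, including $k_0cx$ in $\psi$. Since $\hat F(\hat x)\le\hat F(x_0)$, except with probability $2e^{-\Lambda}$,

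$$
c\hat x+H_0(\hat x)\le\min_{x\in K}\{cx+H_0(x)\}+e_0.
$$

When $x^*\in K$, the minimum is at most $cx^*+H_0(x^*)$. Finally, apply (4.4) to the shared observations of $Q_0$ with reference point $x^*$. Except with probability $2e^{-\Lambda}$, this bounds $(G_0-H_0)(\hat x)-(G_0-H_0)(x^*)$ and yields $F(\hat x)\le F(x^*)+\epsilon_0$.

The total probability of failure is at most $(8L+4)e^{-\Lambda}\le\delta$. ∎

Applying the theorem with budgets $b-\epsilon$ gives the guarantee for Section 3.

**Corollary 4.1.** *Under A1–A3, the following hold with probability at least $1-\delta$. Any decision returned by the algorithm is feasible for (P). If $v(b-\epsilon-\rho)<\infty$, a decision is returned and its cost is at most $v(b-\epsilon-\rho)+\epsilon_0$.*

If $M_i,\sigma_i\le1$ and $0<\eta\le1$, all the errors $\epsilon_i$ are at most $\eta$ with

$$
k_i=O\Big(\frac n\eta+\frac{\ln(2(L+1)/\delta)}{\eta^2}\Big).
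$$

The violation bounds involve no Lagrange multipliers and do not depend on $c$.

## 5. TERMINATION CRITERIA

We return to the model of [1], with one constraint and no $Q_0$, and omit the index $i$. A cutting plane method examines many decisions, all chosen from the data, and stops at a time that also depends on the data. The next result allows these decisions to be tested on the observations that produced them.

Let $\hat G^k$ be the average over the first $k$ observations. Let $v^k$ be the optimal value of the corresponding sampled program, with $v^k=+\infty$ if it is infeasible. Put

$$
\Lambda_k=\ln\frac{10k^2}\delta,\qquad \rho^k=\sigma\sqrt{\frac{2\Lambda_k}k},\qquad
e^k=3\rho^k+CM\,\frac{\sqrt{k\Lambda_k}+n+\Lambda_k}k.
$$

**Theorem 5.1.** *Assume A1–A3, and suppose that $G(x)\ge b$ at every minimizer of $cx$ over $X$. With probability at least $1-\delta$, for all $k\ge1$ and all $x\in X$ with $cx\le v^k$,*

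$$
cx\le v(b-\rho^k),\qquad G(x)-b\le2\big(\hat G^k(x)-b\big)+e^k. \tag{5.1}
$$

**Proof.** Fix $k$. If $v(b-\rho^k)=\infty$, let $K=X$ and let $x_0$ minimize $G$ over $X$. Otherwise let $x_0$ attain $v(b-\rho^k)$, and let $K=\{x\in X:cx\le cx_0\}$.

In the second case, no $y\in K$ has $G(y)<b-\rho^k$. By hypothesis such a $y$ would not minimize $cx$ over $X$. A short step from $y$ toward a minimizer would then contradict the optimality of $x_0$. In both cases, therefore, $x_0$ minimizes $G$ over $K$ and $G(x_0)\ge b-\rho^k$.

Except with probability $4e^{-\Lambda_k}$, we have $|\hat G^k(x_0)-G(x_0)|\le\rho^k$ and (4.5) with $\psi=0$. In the second case $x_0$ is then feasible for the sampled program, so $v^k\le cx_0$. Hence, in both cases, every $x\in X$ with $cx\le v^k$ belongs to $K$ and satisfies the first inequality of (5.1). The second follows as in (4.8). Finally, $\sum_k4e^{-\Lambda_k}<\delta$. ∎

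Every candidate of the exact penalty algorithm of [1] satisfies the condition $cx\le v^k$. At iteration $k$, each cut has the form $k^{-1}\sum_{t=1}^k\pi_t(\omega_t-Tx)$ with $\pi_t\in\Pi$, so it lies below $\hat G^k$. The candidate $z$ minimizes

$$
\theta\,cx+\max\{0,\ \text{largest retained cut at }x\ -b\}
$$

over $X$, for some penalty coefficient $\theta>0$. The penalty vanishes at every feasible point of the sampled program, and hence $cz\le v^k$. This is so for every $\theta$ and every cut dropping rule.

One may thus stop at any iteration at which $\hat G^k(z)\le b+\eta$, and conclude that $G(z)\le b+2\eta+e^k$. The test needs the actual sample average at $z$, since the stored dual vectors give only a lower estimate. The theorem does not assert that the test is eventually passed when cuts are dropped; that convergence question from [1] is not settled here.

## 6. WORST-CASE TEST PROBLEMS

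Three families of problems show that each term of (1.1) is necessary. They are analyzed exactly, and no numerical experiments are reported.

Fix integers $s,d\ge1$, and put

$$
\nu=(4s)^d,\qquad N=s^d,\qquad h=8^{-d}.
$$

The Appendix constructs a polytope $\mathcal C\subseteq[0,1]^\nu$ and a set $J$ of $N$ coordinates with two properties. For each $u\in\{0,1\}^J$, exactly one point $y^u\in\mathcal C$ agrees with $u$ on $J$. In addition,

$$
h\,|y_j-y^u_j|\le\|y-y^u\|_1/\nu\qquad(y\in\mathcal C,\ j\in J). \tag{6.1}
$$

A scenario is one of the symbols $(j,+)$, $(j,-)$, or $\emptyset$, with $j\in J$. Let $f_\omega(y)$ equal $y_j$, $1-y_j$, or $0$, respectively. With $\Delta(w)=\min_{y\in\mathcal C}\|w-y\|_1$, define

$$
U(w,\omega)=\frac{f_\omega(w)+3\Delta(w)}{5\nu},\qquad
V(w,\omega)=\min_{y\in\mathcal C}\Big\{hf_\omega(y)+\frac{\|w-y\|_1}\nu\Big\}.
$$

Both are nonnegative for $w\in[0,1]^\nu$. The Appendix writes them as linear programs with fixed recourse and random right-hand side. By (6.1),

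$$
V(y^u,\omega)=hf_\omega(y^u). \tag{6.2}
$$

The first-stage variables are $w/\sqrt\nu$, with $w\in[0,1]^\nu$, together with one or two scalars. As functions of $w/\sqrt\nu$, $U$ and $V$ are Lipschitz with constants $4/5$ and $1$.

**Lemma 6.1.** *Suppose $0<|\alpha_j|\le2$ for $j\in J$. Let $u_j=1$ if $\alpha_j<0$, and $u_j=0$ otherwise. Then $y^u$ is the unique minimizer of $\sum_{j\in J}\alpha_jw_j+3\Delta(w)$ over $[0,1]^\nu$.*

**Proof.** Let $y\in\mathcal C$ be nearest to $w$ in the $\ell_1$ norm. The function at $w$ is at least $\sum_j\alpha_jy_j+\Delta(w)$, which is at least $\sum_j\min\{\alpha_j,0\}$. Equality throughout holds exactly when $w\in\mathcal C$ and $w$ agrees with $u$ on $J$. ∎

**Problem A (shared observations).** Let $N\le r\le k$, and let $\tilde\omega$ be uniform on the $2N$ symbols $(j,\pm)$. With $z_1,z_2\in[0,1]$, consider

$$
\begin{aligned}
\min\quad&z_1+z_2+\frac1{10\nu r}\sum_{j\in J}w_j\\
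\text{s.t.}\quad&E[U(w,\tilde\omega)-z_1]\le0,\\
&E[V(w,\tilde\omega)-z_2]\le h\Big(\frac12-\frac{\sqrt{Nr}}{8k}\Big).
\end{aligned}
$$

The second constraint uses $k$ observations, and the first uses $r$ of them. Let $n_j^\pm$ count the occurrences of $(j,\pm)$ among these $r$ observations.

At a feasible point of the sampled program, the objective is at least a constant plus

$$
z_2+\frac1{5\nu}\Big(\sum_j\alpha_jw_j+3\Delta(w)\Big),\qquad \alpha_j=\frac{n_j^+-n_j^-+1/2}r,
$$

with equality when the first constraint is tight. Let $u$ be given by Lemma 6.1, so that $u_j=1$ exactly when $n_j^+<n_j^-$. If $(w,z_2)=(y^u,0)$ satisfies the second sampled constraint, it determines the unique optimal solution.

By (6.2), $V(y^u,\omega)$ equals $h$ for half of the scenarios and zero for the others. Its true mean is therefore $h/2$. Among the shared observations, the value $h$ occurs

$$
\sum_j\min\{n_j^+,n_j^-\}=\frac{r-B}2
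$$

times, where $B=\sum_j|n_j^+-n_j^-|$. Among the private observations, the number of occurrences is binomial with parameters $k-r$ and $1/2$, independently of the shared ones. It is at most $(k-r)/2$ with probability at least $1/2$. If this happens and $B\ge\sqrt{Nr}/4$, the second sampled constraint is satisfied. The true constraint is then violated by $h\sqrt{Nr}/(8k)$.

To estimate $B$, put $Y=n_j^+-n_j^-$ and $a=r/N\ge1$. Then $EY^2=a$ and $EY^4\le a+3a^2\le4a^2$. Hölder's inequality gives

$$
E|Y|\ge\frac{(EY^2)^{3/2}}{(EY^4)^{1/2}}\ge\frac{\sqrt a}2.
$$

Hence $EB\ge\sqrt{Nr}/2$, while $EB^2\le Nr$ by the Cauchy–Schwarz inequality. The Paley–Zygmund inequality states that $\Pr\{B\ge\lambda EB\}\ge(1-\lambda)^2(EB)^2/EB^2$ for $0\le\lambda\le1$. It gives $\Pr\{B\ge\sqrt{Nr}/4\}\ge1/16$, so the violation occurs with probability at least $1/32$.

One observation changes $B$ by at most 2. When $r=k$, Fact 3 therefore shows that the probability is also at least $1-e^{-N/32}$.

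**Problem B (one constraint, rare scenarios).** Let $N\le k$. Each $(j,+)$ has probability $1/(2k)$, and $\emptyset$ has the remaining probability. With $z\in[0,1]$, consider

$$
\min\ z-\frac1{10\nu k}\sum_{j\in J}w_j\quad\text{s.t.}\quad E[U(w,\tilde\omega)+V(w,\tilde\omega)-z]\le0.
$$

Let $n_j^+$ now count occurrences among all $k$ observations. Since $V\ge0$, the objective at a feasible point of the sampled program is at least

$$
\frac1{5\nu}\Big(\sum_j\alpha_jw_j+3\Delta(w)\Big),\qquad \alpha_j=\frac{n_j^+-1/2}k.
$$

This is uniquely minimized at $y^u$, where $u_j=1$ exactly when $(j,+)$ was not observed. At $y^u$, both $U$ and $V$ vanish on every observed scenario. Thus $(y^u,0)$ attains the bound and is the unique solution.

The true violation is at least $h\sum_ju_j/(2k)$. The expected number of observations other than $\emptyset$ is $N/2$. By Markov's inequality, $\sum_ju_j\ge N/4$ with probability at least $1/3$, and the violation is then at least $hN/(8k)$.

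**Problem C (one variable).** Let $\tilde\omega=\pm1$ with equal probabilities. Minimize $z\in[-1,1]$ subject to $E[\tilde\omega-z]\le0$. The sampled solution is the sample mean $\bar\omega$. Since $E\bar\omega^2=1/k$ and $E\bar\omega^4\le3/k^2$, the Paley–Zygmund inequality and symmetry give $-\bar\omega\ge1/(2\sqrt k)$ with probability at least $3/32$.

**TABLE 1. Summary of the test problems**

| Problem | Constraints | Range | Violation at least | Probability at least |
|---|---|---|---|---|
| A | 2 | $N\le r\le k$ | $h\sqrt{Nr}/(8k)$ | $1/32$ |
| B | 1 | $N\le k$ | $hN/(8k)$ | $1/3$ |
| C | 1 | $k\ge1$ | $1/(2\sqrt k)$ | $3/32$ |

In all three problems, A2 holds with $M_i=3$. For a fixed decision, each cost varies over an interval of length at most 2, so A3 holds with $\sigma_i=1$. Setting the scalar variables to 1, with $w\in\mathcal C$, leaves slack at least $1/2$ in every constraint.

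**Theorem 6.1.** *There is a universal $c_0>0$ with the following property. For all integers $6\le n\le k$ and $0\le r\le k$, there is a program (P) with*

- *$n$ first-stage variables in a box and a linear objective;*
- *at most two fixed-recourse constraints, and only one if $r=0$;*
- *finitely many scenarios, $M_i\le3$, and $\sigma_i\le1$;*
- *a decision having slack at least $1/2$ in every constraint.*

*There is also a choice of index sets in which one constraint uses $k$ observations, $r$ of them shared. With probability at least $1/32$, the sampled program has a unique solution, and it violates that constraint by at least*

$$
c_0\,\frac{\sqrt k+\sqrt{nr}+n}k. \tag{6.3}
$$

*If $r=k$, the probability is also at least $1-e^{-n/288}$.*

*For large $n$, the assertion with probability $1/32$ holds for second stages with $O(n^2)$ variables and constraints if $c_0$ is replaced by $n^{-O(1/\ln\ln n)}$.*

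**Proof.** Take $d=1$ and $s=\lfloor(n-2)/4\rfloor$. Then $h=1/8$ and $n/9\le N\le n$. Unused first-stage variables are fixed at zero.

Choose the applicable problem with the largest violation in Table 1. If it is B or C and $r>0$, add a constraint with zero cost and budget 1 that uses $r$ of the observations. When $r<N$, Problem A does not apply, but then $\sqrt{nr}\le n$ and Problem B accounts for that term. This proves (6.3).

When $r=k$, use Problem A. Its violation is at least $\sqrt{n/k}/192$, while the fraction in (6.3) is at most $3\sqrt{n/k}$.

For the last assertion, take $s=\lfloor\log_2n\rfloor$, and let $d$ be the largest integer with $(4s)^d\le n-2$. Then $d=O(\ln n/\ln\ln n)$ and $\nu>(n-2)/(4s)$. Both $h$ and $N/n=4^{-d}\nu/n$ are at least $n^{-O(1/\ln\ln n)}$. The same choice among the three problems gives the stated bound, and the size follows from the Appendix. ∎

No budget reduction smaller than (6.3) can ensure feasibility for all such programs. To see this, regard the budget in the example as the result of the reduction.

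Some condition on ties is also necessary in Theorem 4.1. In Problem A, take $r=k$, delete the first constraint, and minimize $z_2$ alone. With high probability $(y^u,0)$ is one of the optimal solutions of the sampled program. It violates the single constraint by order $\sqrt{n/k}$ when $d=1$.

## 7. CONCLUSIONS AND EXTENSIONS

Under A1–A3 and lexicographic tie-breaking, Theorems 4.1 and 6.1 determine the worst-case violation of a sampled recourse constraint. The result is sharp up to a constant for $6\le n\le k$, with fixed scale, fixed $L$, and fixed $\delta<1/32$. The term $\sqrt{n/k}$ of the standard analysis comes from reusing a constraint's observations elsewhere in the program. Separate samples remove it without enlarging the linear program.

The upper bounds use only A1–A3. They therefore apply to nonlinear convex costs, and to random $T_i$ or $q_i$ when the Lipschitz bound holds. For fixed $T_i$, the number $n$ in $\epsilon_i$ may be replaced by the rank of $T_i$, since only the projection of $X$ on its row space must be covered in Lemma 4.1.

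Assumption A3 is used only at individual decisions. If $\sigma_i^2$ merely bounds the variance, Chebyshev's inequality gives Theorem 4.1 with $\rho_i=\sigma_i(e^\Lambda/k_i)^{1/2}$.

Theorem 4.1 requires the sampled program to be solved exactly. An analogue of Theorem 5.1 for approximate solutions with several constraints has not been obtained. It is also left open whether second stages of polynomial size can attain (1.1) without the factor $n^{o(1)}$.

## APPENDIX. DESCRIPTION OF THE SECOND STAGE

The polytope $\mathcal C$ is a linear programming relaxation, of the kind used for decoding in [17], of a tensor product code.

There is a binary linear code $\Gamma$ of length $4s$ and dimension $s$ whose distinct words differ in more than $s/2$ positions. To see this, choose an $s\times4s$ binary generator matrix at random. By Hoeffding's inequality, a given nonzero message produces a word of weight at most $s/2$ with probability at most $e^{-9s/8}<2^{-s}$. A union bound gives the required matrix. After permuting positions and changing the basis, we may assume that the first $s$ entries of each word are its message.

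Index the coordinates of $R^\nu$ by $\{1,\dots,4s\}^d$, and let $J=\{1,\dots,s\}^d$. A *line* is a set of $4s$ coordinates obtained by varying one index. Define

$$
\mathcal C=\{y:\ \text{the restriction of }y\text{ to every line belongs to }\operatorname{conv}\Gamma\}.
$$

Given $u\in\{0,1\}^J$, apply the encoder along each of the $d$ axes. These operations commute over the binary field. The result is an array $y^u$ that extends $u$ and all of whose lines are words of $\Gamma$.

A point of $\operatorname{conv}\Gamma$ whose first $s$ entries are binary must be the word with that message. Apply this observation first to the lines in direction 1 that meet $J$, then to the lines in direction 2 whose first $s$ entries are now determined, and so on. It follows that $y^u$ is the only point of $\mathcal C$ extending $u$.

To prove (6.1), let $\gamma\in\Gamma$, and let $a$ be a convex combination of words that puts total weight $\lambda$ on words other than $\gamma$. Each entry of $|a-\gamma|$ is at most $\lambda$. Because $\gamma$ is binary, there is no cancellation in $a-\gamma$, and $\|a-\gamma\|_1\ge\lambda s/2$. Hence each entry is at most 8 times the average entry.

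Thus each entry of $|y-y^u|$ is at most 8 times the average over any line through it. Using this successively in the $d$ directions gives

$$
|y_j-y^u_j|\le8^d\,\|y-y^u\|_1/\nu,
$$

which is (6.1).

Finally, represent a scenario by indicator variables $\xi_j^+,\xi_j^-$, all of which are zero for $\emptyset$. For $a\in[0,1]^\nu$,

$$
f_\omega(a)=\min\{\tau\ge0:\ \tau\ge a_j-1+\xi_j^+,\quad \tau\ge\xi_j^--a_j,\quad j\in J\}.
$$

Use this formula in $U$ and $V$, and introduce one variable for each absolute value. Express $y\in\mathcal C$ by $2^s$ convex weights on each of the $d\nu/(4s)$ lines. Then $U$ and $V$ are optimal values of linear programs in which only the right-hand side depends on the decision and the scenario, and it does so affinely. These programs are finite for every $w\in R^\nu$ and have the stated Lipschitz constants.

Their numbers of variables and constraints are $O(d\nu+d\nu2^s/s)$. This is $O(n^2)$ for the second choice of $s$ and $d$ in Theorem 6.1.

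## REFERENCES

1. D. Yakowitz, An exact penalty algorithm for recourse-constrained stochastic linear programs, *Appl. Math. Comput.* 49 (1992).
2. J. L. Higle and S. Sen, Stochastic decomposition: An algorithm for two-stage linear programs with recourse, *Math. Oper. Res.* 16:650–669 (1991).
3. W. Wang and S. Ahmed, Sample average approximation of expected value constrained stochastic programs, *Oper. Res. Lett.* 36:515–519 (2008).
4. A. Shapiro, D. Dentcheva, and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, SIAM, 2009.
5. R. I. Oliveira and P. Thompson, Sample average approximation with heavier tails I and II, *Math. Program.* 199 (2023).
6. V. Feldman, Generalization of ERM in stochastic convex optimization: The dimension strikes back, *Advances in Neural Information Processing Systems*, 2016.
7. H. Cheng, Y. Zheng, M. Molinaro, and A. Basu, Sample complexity of stochastic optimization with integer variables, arXiv:2605.07239 (2026).
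8. G. Lan and Z. Zhou, Algorithms for stochastic optimization with function or expectation constraints, *Comput. Optim. Appl.* 76 (2020).
9. S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, Stochastic convex optimization, *Conference on Learning Theory*, 2009.
10. H. Liu and J. Tong, Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming, arXiv:2401.00664 (2024).
11. A. Cotter, M. Gupta, H. Jiang, N. Srebro, K. Sridharan, S. Wang, B. Woodworth, and S. You, Training well-generalizing classifiers for fairness metrics and other data-dependent constraints, *International Conference on Machine Learning*, 2019.
12. H. Lam and H. Qian, Combating conservativeness in data-driven optimization under uncertainty: A solution path approach, preprint (2019).
13. D. Carmon, R. Livni, and A. Yehudayoff, The sample complexity of ERMs in stochastic convex optimization, *International Conference on Artificial Intelligence and Statistics*, 2024.
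14. G. Calafiore and M. C. Campi, Uncertain convex programs: Randomized solutions and confidence levels, *Math. Program.* 102:25–46 (2005).
15. T. Burla and R. Livni, All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension, arXiv:2602.08350 (2026).
16. S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
17. J. Feldman, M. J. Wainwright, and D. R. Karger, Using linear programming to decode binary linear codes, *IEEE Trans. Inform. Theory* 51:954–972 (2005).
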